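# The Memory of Memoryless Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotakis's constant-competitive memoryless algorithm for metric Facility Location stores a radius with each open facility. We determine how much of this extra information is needed. We consider randomized one-pass algorithms for uniform facility costs which open facilities only at the arriving demand, may close facilities, and know a bound $n$ on the number of demands. With $b$ bits per open facility, which may be read and rewritten jointly, the optimal competitive ratio is $(1+o(1))(\log_2\log_2 n)/b$ for $1\le b=o(\log\log n)$. It is constant if and only if $b=\Omega(\log\log n)$. For $b\geq 1$, the lower bound holds on the line, even with a clock and $\sqrt n$ additional bits. With no bits and no clock, the optimal ratio is $\Theta(\log n/\log\log n)$. In contrast, if facilities may open anywhere in a known finite set of sites, we give a constant-competitive algorithm whose only state is its set of open facilities, even for non-uniform costs.

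**Keywords:** Facility Location, Memoryless Algorithms, Streaming Lower Bounds.

## 1 Introduction

An algorithm that summarizes a stream of points by a few representatives must decide when an old representative can be dropped. This is safe if it stands for few points or if another representative is very close to it. The second condition can be checked from the stored locations, but the first depends on the past.

Facility Location makes this decision quantitative. Demand points arrive one at a time, and the algorithm maintains a set of facilities. In the model of Fotakis [7], it pays for the most expensive set of facilities that it ever holds, and each demand pays its distance to the nearest facility of the current set. A demand that does not become a facility is forgotten. We ask how much such an algorithm must remember *besides* the locations of its facilities.

### 1.1 Related Work and Motivation

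In competitive analysis, an algorithm is usually called memoryless if its next configuration is a random function of its current configuration and the current request [15]. Meyerson's algorithm for online Facility Location [11] is memoryless in this strict sense. It never closes a facility, and its competitive ratio is $\Theta(\log n/\log\log n)$, which is optimal when decisions are irrevocable [6]. Recently, Cohen *et al.* [3] analyzed it under adaptive inputs. For random-order inputs, Huang and Jiang [9] proved a lower bound of 3 for irrevocable rules that see only the open facilities and the current demand, and open only at that demand.

Constant ratios become possible when facilities can be closed or moved. With no restriction on memory, Divéki and Imreh [5] obtain a ratio of 2. Fotakis [7] obtains ratios below 14 for uniform costs and below 49 for non-uniform costs, without storing any location other than those of the open facilities. However, his algorithms are not memoryless in the strict sense. Each facility carries a *replacement radius*, a real number that depends on the history and determines when the facility is closed.

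To our knowledge, it has not been asked whether these radii are necessary. We know of no strictly memoryless algorithm that improves on Meyerson's ratio, and of no super-constant lower bound for such algorithms when they may close facilities.

A radius acts as an approximate count of nearby demands, so approximate counting [13, 14] suggests that $\log\log n$ bits is the relevant quantity. Lower bounds for counting do not apply directly. The algorithm never has to report a count, it can keep a facility when in doubt, and it can encode information in its choice of facilities. Our last result shows that in one natural model the locations alone are enough.

### 1.2 Contribution

We allow a label of $b$ bits per open facility. We first consider uniform costs, with facilities opening only at the arriving demand, as in the first algorithm of [7]. An algorithm is *$(R,A)$-competitive* if its expected facility cost is at most $R$ times the optimal total cost and its expected assignment cost is at most $A$ times the optimal total cost. Logarithms are to base 2 unless indicated. Let
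$$\lambda=\log\log n,\qquad \Lambda=\log\log_A n .$$
For $27\le A\le\sqrt n$, Theorems 1–3 give the following.

| | $b=0$ | $b\ge1$ |
|---|---|---|
| Smallest $R$ for a given $A$ | $\Theta\big(1+\frac{\log n}{\log(A\log n)}\big)$ | $\frac{\Lambda}{b}\pm O\big(1+\frac{\log\Lambda}{b}\big)$ |
| Optimal competitive ratio | $\Theta\big(\frac{\log n}{\log\log n}\big)$ | $\frac{\lambda}{b}\pm O\big(1+\frac{\log\lambda}{b}\big)$ |

Without labels, the right to close facilities improves the ratio by at most a constant factor. A single bit per facility improves it exponentially. A constant ratio requires $\Omega(\log\log n)$ bits per facility, so the radii of [7] cannot be eliminated in this model. If both $b$ and $R$ are constant, then $A$ must be $n^{\Omega(1)}$.

The lower bound for $b\ge1$ also holds with a clock, a random string that can be reread, and $\sqrt n$ bits of global memory. Thus the information is needed per facility, and a few global registers cannot supply it.

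We then consider the setting of the second algorithm of [7], where a finite set of sites is known and a demand may cause any site to open. Here we give a strictly memoryless algorithm with a constant competitive ratio for arbitrary positive facility costs (Theorem 4). It opens at most two facilities per demand. Every site is given a radius in advance, and the algorithm obtains the radius it needs by choosing which site to open.

### 1.3 Problem Definition and Notation

A sequence of at most $n$ demands, not necessarily distinct, arrives in a metric space $(M,d)$. The sequence is fixed in advance, and the algorithm may know $n$. We write $d(F,u)=\min_{z\in F}d(z,u)$, with $d(\emptyset,u)=\infty$, and $B_z(r)=\{v:d(z,v)\le r\}$. We fix a total order on $M$, for example the lexicographic order of the names of the points.

A facility at $z$ costs $f_z>0$. Except in Section 5, all costs equal $f$. The *facility cost* of an algorithm is the maximum over time of $\sum_{z\in F}f_z$, where $F$ is the set of open facilities. The *assignment cost* is $\sum_u d(F,u)$ for the final set $F$. The algorithm is *$c$-competitive* if the expected sum of the two is at most $c\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal offline cost.

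The state of a *$b$-bit algorithm* is a finite set $F\subseteq M$, initially empty, together with a labeling $F\to\{0,1\}^b$. The set is unordered and has no repetitions. When a demand $u$ arrives, the next state is drawn from a distribution that depends only on the current state and on $u$. Its facility set must be contained in $F\cup\{u\}$. All labels may be read and rewritten in each step, and only the memory kept between demands is counted. The 0-bit algorithms are strictly memoryless.

### 1.4 Roadmap

Section 2 presents the algorithm for $b\ge1$, and Section 3 the matching lower bound. Section 4 settles the case $b=0$. Section 5 presents the algorithm for known sites. Section 6 lists some remaining questions.

## 2 The Algorithm for Short Labels

The algorithm SFL (Fig. 1) has two kinds of facilities. A *permanent* facility is never closed. A *mobile* facility $z$ has a radius $m(z)$ and may be replaced. A pair $(z,s)$ *overlaps* a mobile facility $z'$ if $d(z,z')\le s+m(z')$. The configuration changes through two operations.

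- **offer$(z,s)$.** If $B_z(s)$ contains a permanent facility, or if $(z,s)$ overlaps a mobile facility of radius less than $2s$, do nothing. Otherwise, close all mobile facilities that $(z,s)$ overlaps, and open a mobile facility of radius $s$ at $z$.
- **fix$(y)$.** Close every mobile facility $z$ with $y\in B_z(m(z))$, and open a permanent facility at $y$ if there is none.

Given $27\le A\le n$, let $a=A/9-1\ge2$. The *allowed radii* are $fa^{-i}$ for integers $0\le i\le\lceil\log_a n\rceil$. Let $\ell$ be their number, and let
$$\eta=1/(\Lambda+4),\qquad \beta=\log(\ell/\eta).$$
A configuration with $p$ permanent and $j$ mobile facilities *fits* if
$$2\eta p+\beta j\le b(p+j).\tag{1}$$

```
for each new demand u:
    draw ξ_u uniformly from (0,1];
    let s_u be the smallest allowed radius that is at least ξ_u f;
    if the configuration that offer(u, s_u) would produce fits
        then offer(u, s_u)
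        else fix(u);
```
**Fig. 1.** The algorithm *Short-Label Facility Location* (SFL).

**Theorem 1.** *For uniform facility costs, $b\ge1$ and $27\le A\le n$, SFL is a $b$-bit algorithm, and it is $(R,A)$-competitive in every metric space for*
$$R=1+\max\Big\{1,\ \frac{\Lambda+\log(\Lambda+4)+9}{b}\Big\}.$$

### 2.1 Preliminaries

We fix an optimal solution $F^*$ and call its facilities *centers*. For a demand $u$, let $c_u$ be a nearest center and let $d_u^*=d(u,c_u)$. Then $\mathrm{OPT}=\mathrm{Fac}^*+\mathrm{Asg}^*$, where $\mathrm{Fac}^*=\sum_{c\in F^*}f_c$ and $\mathrm{Asg}^*=\sum_u d_u^*$. We assume that there is at least one demand, so $\mathrm{Fac}^*\ge f$.

### 2.2 A Sketch of the Analysis

The random radius $s_u$ is a form of Meyerson's coin [11], and offer is a variant of the replacement rule of [7]. From [7] we also take the notion of final distance and the division into supported and unsupported openings.

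Every demand $u$ has a facility within $9s_u$ at all later times, which bounds the assignment cost. The balls of the mobile facilities are disjoint, so their maximum number has expectation at most $\mathrm{OPT}/f$. Each needs about $\Lambda$ bits. When the labels run out, the algorithm makes the current demand permanent. This serves the demand at no cost and supplies almost $b$ new bits.

### 2.3 Final Distance and Labels

The *final distance* $g(v)$ of a point $v$ is the minimum of $d(v,y)$ over the permanent facilities $y$ and of $d(v,z)+3m(z)$ over the mobile facilities $z$. Clearly, $d(F,v)\le g(v)$.

**Proposition 1.** *The following hold for every sequence of offer and fix operations that starts from the empty configuration.*

*(a) The balls $B_z(m(z))$ of the mobile facilities are pairwise disjoint and contain no permanent facility.*

*(b) The final distance of a point never increases.*

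*(c) After offer$(z,s)$, we have $g(z)\le9s$. After fix$(y)$, we have $g(y)=0$.*

*Proof.* Intersecting balls overlap, so both operations preserve (a).

If offer$(z,s)$ closes $z'$, then $m(z')\ge2s$. Hence
$$d(v,z)+3s\le d(v,z')+m(z')+4s\le d(v,z')+3m(z').$$
If fix$(y)$ closes $z'$, then $d(v,y)\le d(v,z')+m(z')$. This proves (b).

For (c), an offer that opens $z$ gives $g(z)\le3s$. An offer blocked by a permanent facility gives $g(z)\le s$. An offer blocked by a mobile facility $z'$ gives $g(z)\le s+4m(z')<9s$. The claim for fix is immediate. □

**Proposition 2.** *SFL can be implemented as a $b$-bit algorithm.*

*Proof.* We first show that the configuration always fits. Only calls to fix need to be checked. Since $2\eta<b$, a configuration can violate (1) only if $\beta>b$. In that case, closing mobile facilities and opening a permanent one both preserve (1).

The *type* of a facility is either "permanent" or one of the $\ell$ radii. Given $F$, suppose that the types are drawn independently, with probability $1-\eta$ for "permanent" and $\eta/\ell$ for each radius. Since $1-\eta\ge2^{-2\eta}$, every vector of types that satisfies (1) has probability at least $2^{-b|F|}$. Hence there are at most $2^{b|F|}$ such vectors.

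List $F$ in the fixed order of $M$, and write the rank of the current vector among these vectors across the labels. This is enumerative coding [4]. □

### 2.4 Facility Cost

**Lemma 1.** *The expected facility cost of SFL is at most $\big(1+\max\{1,\beta(1+4\eta)/b\}\big)\,\mathrm{OPT}$.*

*Proof.* Call a demand $u$ *supported* if $s_u<d_u^*$. This has probability at most $d^*_u/f$. Let $\nu$ be $|F^*|$ plus the number of supported demands, so that $\mathbb E[\nu]\le\mathrm{OPT}/f$.

The ball $B_u(s_u)$ of an unsupported demand contains a center. By Proposition 1.a, there are never more than $\nu$ mobile facilities. The same holds in the configurations that SFL considers and rejects.

If fix is never called, then $|F|\le\nu$ throughout. Otherwise, let $p$ be the number of permanent facilities just before the last call. The configuration rejected at that step violates (1), so $p<\nu(\beta-b)/(b-2\eta)$. Therefore, at all times,
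$$|F|\le p+1+\nu\le 1+\nu\,\frac{\beta-2\eta}{b-2\eta}\le1+\nu\,\frac{\beta(1+4\eta)}{b},$$
where we use $b\ge1$ and $\eta\le1/4$. We multiply by $f$ and take expectations. □

### 2.5 Assignment Cost

The next lemma is used for all three algorithms in this paper.

**Lemma 2.** *Let the $\xi_u$ be independent and uniform in $(0,1]$, and let $\alpha,\gamma,\delta\ge0$. Suppose that the final configuration always satisfies*
$$d(F,u)\le\alpha d_u^*+\gamma\,\xi_uf_{c_u}+\delta$$
*for all demands $u$. Then the expected assignment cost is at most $(\alpha+2)\mathrm{Asg}^*+\gamma\,\mathrm{Fac}^*+n\delta$.*

*Proof.* Let $C\neq\emptyset$ be the set of demands with a given center $c$, and let $v\in C$ minimize $\xi_v$. Then $v$ is uniform in $C$, and $\mathbb E[\xi_v]=1/(|C|+1)$. Every $u\in C$ satisfies
$$d(F,u)\le d_u^*+d_v^*+d(F,v)\le d_u^*+(\alpha+1)d_v^*+\gamma\,\xi_vf_c+\delta .$$
We sum over $u\in C$, take expectations, and sum over the centers. □

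### 2.6 Concluding the Proof of Theorem 1

By Proposition 1, the final configuration satisfies $d(F,u)\le9s_u\le9a\xi_uf+9f/n$. By Lemma 2, the expected assignment cost is at most
$$2\mathrm{Asg}^*+9a\,\mathrm{Fac}^*+9f\le A\cdot\mathrm{OPT}.$$

Since $A=9(a+1)\le a^5$, we have $\ell\le5\log_An+2\le2^{\Lambda+3}$. Thus $\beta\le\Lambda+3+\log(\Lambda+4)$, and $4\eta\beta\le6$. Lemma 1 now gives the stated value of $R$. □

## 3 The Lower Bound for Short Labels

**Theorem 2.** *There is a constant $\Lambda_0$ such that the following holds for all $b\ge1$ and $A\ge2$ with $\Lambda=\log\log_An\ge\Lambda_0$. Every $b$-bit algorithm that is $(R,A)$-competitive on the real line, for uniform facility costs, satisfies*
$$bR\ge\Lambda-7\log\Lambda .$$
*This remains true if the algorithm knows the index of the current demand, can reread its random bits, and has $\sqrt n$ additional bits of memory.*

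### 3.1 A Sketch of the Analysis

We place about $K^X$ demands at a point, and only later reveal a neighboring point at distance about $K^{-Y}$. If $X\le Y$, the first point should be closed, since otherwise facilities accumulate as we repeat the construction. If $X>Y$, closing it is very expensive. So the state must answer a Greater-Than query, as in one-way communication complexity [12]. The smallest $Y$ for which the algorithm would close the point is then a good guess for $X$.

To defeat the global memory, we run many copies and add up the information about them, as in direct-sum arguments [2]. Two points need care.

First, if $Y$ were equal to $X$ in most copies, a short checksum would let the algorithm recover all the $X$'s from the $Y$'s. We therefore make $Y$ uninformative in most copies.

Second, the choice of facilities to close also carries information. Each point can be closed only once after its demands have ended, so we can amortize this information over the rounds.

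### 3.2 The Demand Sequence

Let $f=1$. We may assume that $bR\le\Lambda$, and hence $R\le\Lambda$. We set
$$k=\lceil\sqrt n\,\rceil,\quad T=\lceil\Lambda^3\rceil,\quad \varepsilon=\frac1{\Lambda T},\quad K=\Big\lceil\frac{4A}{\varepsilon^2}\Big\rceil,\quad L=\Big\lfloor\frac{\log_Kn}{9T}\Big\rfloor .$$
Since $\log K=O(\log A\cdot\log\Lambda)$, we have
$$\Lambda-3\log\Lambda-\log\log\Lambda-O(1)\le\log L\le\Lambda .\tag{2}$$

Write $[k]=\{1,\dots,k\}$. For each *copy* $h\in[k]$ and *round* $t\in[T]$, we draw two variables. All these variables are independent.

- $X_{h,t}$ is uniform in $[L]$.
- $G_{h,t}$ equals $0$ with probability $1/\Lambda$. It equals $i$ with probability $\varepsilon2^{-i}$, for $1\le i<L$. Otherwise, it is a special symbol $*$, which has probability $q\ge1-2/\Lambda$.

Let $Y_{h,t}=L$ if $G_{h,t}=*$, and $Y_{h,t}=X_{h,t}-G_{h,t}$ otherwise. The points of copy $h$ are
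$$p_{h,1}=2h,\qquad p_{h,t+1}=p_{h,t}+\varepsilon K^{-(2Lt+Y_{h,t})}.$$

Round $t$ consists of $K^{2Lt+X_{h,t}}$ demands at $p_{h,t}$ for each $h$. It is then padded with demands at $0$ to a length of exactly $kK^{3LT}$. For $\Lambda_0$ large enough, the total length is at most $Tkn^{1/3}\le n$.

Since $-L<Y_{h,t}\le L$, the exponents $2Lt+Y_{h,t}$ are positive and strictly increasing in $t$. This has two consequences. Every other demand location is at distance at least $\varepsilon K^{-(2Lt+Y_{h,t})}$ from $p_{h,t}$. Moreover, $p_{h,T}$ is within twice that distance of $p_{h,t}$.

Consider the solution that opens $0$, every $p_{h,T}$, and every $p_{h,t}$ with $X_{h,t}>Y_{h,t}$. The last event has probability at most $\varepsilon$. The demands at any other $p_{h,t}$ pay at most $2\varepsilon$ together. Therefore,
$$\mathbb E[\mathrm{OPT}]\le k+1+3\varepsilon kT\le(1+4/\Lambda)k\le2k.\tag{3}$$

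### 3.3 Facility Cost and Assignment Cost

Let $\Sigma_t$ be the entire state after round $t$, and let $F_t$ be its facility set, with $F_0=\emptyset$. Let $W_t$ consist of the algorithm's random string and the variables $X,G$ of all rounds other than $t$. Then $W_t$ determines $F_{t-1}$ and the points $p_{h,s}$ for $s\le t$. Together with $X_{1,t},\dots,X_{k,t}$, it determines $\Sigma_t$. We define
$$Z_{h,t}=\big(W_t,\ \Sigma_t,\ (G_{h',t},Y_{h',t})_{h'\ne h}\big).$$
The variable $G_{h,t}$ is independent of the pair $(Z_{h,t},X_{h,t})$.

The rounds have fixed lengths, so $Z_{h,t}$ and a value of $Y_{h,t}$ determine the rest of the execution. Let $\theta_{h,t}$ be the smallest $y\in[L]$ for which the continuation with $Y_{h,t}=y$ ends with $p_{h,t}\notin F_T$. If there is no such $y$, let $\theta_{h,t}=\infty$. Thus $\theta_{h,t}$ is a function of $Z_{h,t}$.

**Lemma 3.** $\sum_{h,t}\Pr[\theta_{h,t}=X_{h,t}]\ge(1-3/\Lambda)\,kT$.

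*Proof.* We fix $h$ and $t$, omit the subscripts, and condition on $Z$ and $X$.

Suppose that $\theta>X$. With probability $1/\Lambda$, we have $G=0$. Then $Y=X$, and so $p\in F_T$. Summing over $h,t$ and using (3), we obtain
$$\frac1\Lambda\sum_{h,t}\Pr[\theta>X]\le\mathbb E|F_T|\le2Rk\le2\Lambda k .$$

Suppose that $\theta=X-i$ with $1\le i<L$. With probability $\varepsilon2^{-i}$, we have $G=i$. Then $Y=\theta$, and so $p\notin F_T$. Facilities open only at demand locations, so the demands at $p$ then pay at least $\varepsilon K^i$. Their conditional expected cost is at least $\varepsilon^2(K/2)^i\ge2A$. Hence
$$2A\sum_{h,t}\Pr[\theta<X]\le A\,\mathbb E[\mathrm{OPT}]\le2Ak .$$

Together, the two bounds give $\sum_{h,t}\Pr[\theta\ne X]\le2\Lambda^2k+k\le3kT/\Lambda$. □

### 3.4 Information in the State

We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information.

**Lemma 4.** *For every round $t$,*
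$$\mathrm H(\Sigma_t\mid W_t)\ge q\sum_h\big(\Pr[\theta_{h,t}=X_{h,t}]\log L-1\big).$$

*Proof.* We omit $t$. Let $V=(G_h,Y_h)_{h\in[k]}$, and let $V_{-h}$ be $V$ without its $h$-th entry. Given $(W,V)$, the variables $X_1,\dots,X_k$ are independent. Hence
$$\begin{aligned}
\mathrm H(\Sigma\mid W)&\ge\mathrm I(X_1,\dots,X_k;\Sigma\mid W,V)\\
&\ge\sum_h\mathrm I(X_h;\Sigma\mid W,V)\\
&\ge q\sum_h\mathrm I(X_h;\Sigma\mid W,V_{-h},G_h=*).
\end{aligned}$$
In the last step, we keep only the event $G_h=*$, on which $Y_h$ is constant.

The variable $G_h$ is independent of $(X_h,\Sigma,W,V_{-h})$, so the condition $G_h=*$ can be removed. Since $X_h$ is independent of $(W,V_{-h})$, the $h$-th term then equals $\mathrm I(X_h;Z_h)$. By Fano's inequality, this is at least $\Pr[\theta_h=X_h]\log L-1$. □

**Lemma 5.** $\sum_t\mathrm H(\Sigma_t\mid W_t)\le kT\,(bR+\log(eT)+6)$.

*Proof.* Given $F_t$, the rest of the state takes at most $2^{b|F_t|+k}$ values. By (3) and $bR\le\Lambda$,
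$$\mathrm H(\Sigma_t\mid F_t,W_t)\le bR(1+4/\Lambda)k+k\le k(bR+5).$$

It remains to bound $\mathrm H(F_t\mid W_t)$. Let $D_t$ be the set of pairs $(h,s)$, $s\le t$, such that $p_{h,s}\notin F_t$ and either $s=t$ or $p_{h,s}\in F_{t-1}$. Given $W_t$, the set $F_t$ is determined by $D_t$ and one bit for the point $0$.

No demand arrives at $p_{h,s}$ after round $s$, so each pair belongs to at most one $D_t$. By the concavity of the binary entropy function $\mathrm H_2$, each of the $kT$ pairs satisfies
$$\sum_t\mathrm H_2\big(\Pr[(h,s)\in D_t]\big)\le T\,\mathrm H_2(1/T)\le\log(eT).$$
Thus $\sum_t\mathrm H(F_t\mid W_t)\le T+kT\log(eT)$, and the lemma follows. □

### 3.5 Concluding the Proof of Theorem 2

Lemmas 3, 4 and 5 give
$$(1-2/\Lambda)\big((1-3/\Lambda)\log L-1\big)\le bR+\log(eT)+6 .$$
By (2), the left side is at least $\log L-6$. Using (2) again, we obtain
$$bR\ge\Lambda-6\log\Lambda-\log\log\Lambda-O(1).$$
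This is at least $\Lambda-7\log\Lambda$ if $\Lambda_0$ is large enough. □

**Corollary 1.** *For uniform facility costs, $b\ge1$ and all sufficiently large $n$, the optimal competitive ratio of $b$-bit algorithms lies between $(\lambda-8\log\lambda)/b$ and $(\lambda+\log\lambda)/b+O(1)$.*

*Proof.* The upper bound is Theorem 1 with $A=27$. For the lower bound, we may assume that the algorithm has ratio $c\le\lambda$. It is then $(c,\lambda)$-competitive, and Theorem 2 applies with $\Lambda=\lambda-\log\log\lambda$. □

## 4 Algorithms without Labels

Without labels, any configuration could have been produced by a huge number of demands at each of its facilities. Therefore the algorithm can almost never close a facility. It is then defeated by a geometric sequence like the one in [6].

**Theorem 3.** *For uniform facility costs, $n\ge4$ and $2\le A\le n$, the smallest $R$ for which 0-bit algorithms can be $(R,A)$-competitive is*
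$$\Theta\Big(1+\frac{\log n}{\log(A\log n)}\Big).$$
*The upper bound holds in every metric space, and the lower bound holds on the line. In particular, the optimal competitive ratio of 0-bit algorithms is $\Theta(\log n/\log\log n)$.*

### 4.1 The Upper Bound

We use Meyerson's algorithm with facility cost $Af$, and adapt the analysis of [6, 11]. Each demand draws $r_u=\xi_uAf$ and opens a facility if $d(F,u)>r_u$. Nothing is ever closed. By Lemma 2, the expected assignment cost is at most $2\mathrm{Asg}^*+A\,\mathrm{Fac}^*\le A\cdot\mathrm{OPT}$.

Let $\mu=\max\{A,\sqrt{\log n}\}$. Call $u$ *supported* if $r_u<\max\{(\mu+1)d_u^*,\,Af/n\}$. The expected number of supported demands is at most $(\mu+1)\mathrm{Asg}^*/(Af)+1$.

Suppose that two unsupported demands with the same center open facilities, first $u$ and later $v$. Then $r_v<d(u,v)\le(r_u+r_v)/(\mu+1)$, and so $r_v<r_u/\mu$. These radii lie in $[Af/n,Af]$, so each center has at most $1+\log_\mu n$ such openings. Hence we may take
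$$R=\frac{\mu+1}{A}+2+\log_\mu n=O\Big(1+\frac{\log n}{\log(A\log n)}\Big).$$

### 4.2 The Lower Bound

Let $f=1$, $\kappa=\lceil8A\log n\rceil$ and $T=\lfloor(\log_\kappa n)/7\rfloor$. A single demand shows that $R\ge1$, so it suffices to prove that $R\ge T/4$ when $T\ge1$. Note that $8AT\le\kappa$.

We use the points $x_t=\kappa^{-2t}$ for $t\in[T]$. Their pairwise distances are at least $\kappa^{-2T}$. Let
$$N=\lfloor n/(T+1)\rfloor\ge n/(4T),\qquad \varphi=AT\kappa^{2T}/N .$$
Then
$$2\varphi\,\kappa^{2T}\le 8AT^2\kappa^{4T}/n\le\kappa^{2-3T}\le1/4.\tag{4}$$

**Lemma 6.** *In any state $E\subseteq\{x_1,\dots,x_T\}$, a demand at any $x_t$ causes a facility of $E$ to close with probability at most $2\varphi$.*

*Proof.* Let $E\neq\emptyset$, and let $\pi$ be the probability in question. Starting from the empty state, present $N$ demands at each point of $E$, and then one demand at $x_t$.

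Both before and after the last demand, $\mathrm{OPT}\le T$. A configuration that misses a point of $E$ has assignment cost at least $N\kappa^{-2T}$. So at each of these two times, the algorithm misses a point of $E$ with probability at most $\varphi$.

In particular, the state before the last demand is exactly $E$ with probability at least $1-\varphi$. Thus $(1-\varphi)\pi\le\varphi$. The lemma follows because $\varphi\le1/2$ by (4). □

Now present $\kappa^{2t-1}$ demands at $x_t$ in round $t$, for $t=1,\dots,T$. After round $t$, a single facility at $x_t$ shows that $\mathrm{OPT}\le1+T/\kappa\le2$. If $x_t$ is not open at that time, its demands pay at least $\kappa/2$. This event therefore has probability at most $4A/\kappa\le1/4$.

The sequence has at most $\kappa^{2T}$ demands. By Lemma 6 and (4), the probability that any facility is ever closed is at most $1/4$. Hence each $x_t$ is open at the end with probability at least $1/2$, and $T/2\le2R$.

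Finally, the claim about the competitive ratio follows by taking $A=2$ in the upper bound and $A=\log n$ in the lower bound. This completes the proof of Theorem 3. □

## 5 The Algorithm for Known Sites and Non-Uniform Facility Costs

We now assume that a finite set $S\subseteq M$ of *sites* with positive costs is known. Both the algorithm and the optimal solution use only sites. We drop the requirement that a facility open at the current demand. The state is the set $F\subseteq S$ and nothing else.

The $i$-th *class* consists of the sites with cost in $(2^{i-1},2^i]$. We order each class by farthest-first traversal [8]: the first site is arbitrary, and each later site is one farthest from the set of its predecessors.

The *parent* $p(z)$ of a site $z$ is its nearest predecessor, and $\rho(z)=d(z,p(z))$. The first site of a class is its own parent and has $\rho(z)=\infty$. Then $\rho$ is non-increasing along the order. We give every site the radius
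$$m(z)=4\rho(z).$$
None of this depends on the demands. The algorithm ZFL (Fig. 2) applies offer and fix within each class separately.

```
for each new demand u:
    draw ξ_u uniformly from (0,1];
    let w_u be a site w that minimizes d(u,w) + ξ_u f_w;
    let r_u be the minimum value;
    let Q_u be the set of sites of w_u's class within distance 3 r_u of w_u;
    if Q_u = {w_u} then
        fix(w_u); fix(p(w_u));
    else
        let z be a site of that class, of minimum m(z), with Q_u ⊆ B_z(m(z));
        offer(z, m(z));
```
**Fig. 2.** The algorithm *Zero-Label Facility Location* (ZFL). Ties are broken by the fixed order.

**Theorem 4.** *For every known finite set of sites with positive costs, ZFL is strictly memoryless, and its competitive ratio is at most 425. It opens at most two facilities per demand and does not need to know $n$.*

We have not optimized the constant.

### 5.1 Preliminaries

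We first show that a site with a suitable radius always exists.

**Proposition 3.** *Let $Q$ be a subset of a class, with diameter $D>0$. Then the class contains a site $z$ with $Q\subseteq B_z(m(z))$ and $m(z)\le20D/3$.*

*Proof.* The sites with $\rho>D/3$ form a prefix of the order. Every site of the class is within $D/3$ of this prefix, because the next site, if there is one, is farthest from it.

Take $v,v'\in Q$ at distance $D$, and take sites $y,y'$ of the prefix within $D/3$ of $v,v'$ respectively. Then $y\ne y'$ and $d(y,y')\le5D/3$. The later of the two, call it $z$, satisfies $D/3<\rho(z)\le5D/3$. Every point of $Q$ is within $4D/3<m(z)$ of $z$. □

Since $Q_u$ has diameter at most $6r_u$, a site offered by the demand $u$ has $m(z)\le40r_u$.

The radii need not be stored, because they are determined by the sites. The next proposition shows that the kind of each facility need not be stored either. This is the reason for opening permanent facilities in pairs.

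**Proposition 4.** *Between demands, an open facility $z$ is mobile if and only if $m(z)<\infty$ and $B_z(m(z))$ contains no other open facility of its class. Consequently, ZFL is strictly memoryless.*

*Proof.* A mobile facility has a finite radius by Proposition 3. By Proposition 1.a, it is the only facility of its class in its ball.

A permanent facility $z$ with $m(z)<\infty$ was fixed as a member of a pair $\{w,p(w)\}$ with $w\ne p(w)$. Since $d(w,p(w))=\rho(w)\le\rho(p(w))$, each member lies in the ball of the other. Neither is ever closed. □

### 5.2 Facility Cost

We now call a demand $u$ *supported* if $r_u\le2d_u^*$.

**Lemma 7.** *For every demand $u$, $\mathbb E\big[f_{w_u}\cdot\mathbf 1\{u\text{ is supported}\}\big]\le2d_u^*$.*

*Proof.* The function $r(\xi)=\min_w\{d(u,w)+\xi f_w\}$ is non-negative, continuous, increasing and piecewise linear. Except at finitely many points, its derivative is the cost of the minimizing site. So the expectation is the integral of $r'$ over the interval $\{\xi\in(0,1]:r(\xi)\le2d_u^*\}$, which is at most $2d_u^*$. □

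**Lemma 8.** *The expected facility cost of ZFL is at most $24\,\mathrm{Fac}^*+12\,\mathrm{Asg}^*$.*

*Proof.* Let $u$ be unsupported. Then
$$\xi_uf_{w_u}\le r_u\le d_u^*+\xi_uf_{c_u}<r_u/2+\xi_uf_{c_u},$$
and so $f_{w_u}<2f_{c_u}$. Also, $d(w_u,c_u)\le r_u+d^*_u<3r_u/2$.

Suppose that $u$ and $v$ are unsupported, have the same center, and choose sites of the same class, with $r_u\ge r_v$. Then $d(w_u,w_v)<3r_u$, and so $w_v\in Q_u\cap Q_v$.

Let $\nu_i$ be the number of supported demands that choose class $i$, plus the number of centers $c$ with $2^i<4f_c$. By the preceding observations, every family of pairwise disjoint sets $Q_u$ in class $i$ has at most $\nu_i$ members. We apply this twice.

- The balls of the mobile facilities of class $i$ are disjoint, and each contains some $Q_u$ of that class. So there are at most $\nu_i$ mobile facilities at any time.
- At most $\nu_i$ different singletons of class $i$ occur as sets $Q_u$. So there are at most $2\nu_i$ permanent facilities.

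The facility cost is therefore at most
$$3\sum_i2^i\nu_i\le 6\sum_{u\text{ supported}}f_{w_u}+24\,\mathrm{Fac}^* .$$
Lemma 7 completes the proof. □

### 5.3 Assignment Cost

**Lemma 9.** *The expected assignment cost of ZFL is at most $401\,\mathrm{Fac}^*+403\,\mathrm{Asg}^*$.*

*Proof.* If $Q_u=\{w_u\}$, then $w_u$ stays open, and $d(F,u)\le r_u$. Otherwise, $u$ offers a site $z$ with $d(w_u,z)\le m(z)\le40r_u$. By Proposition 1, at all later times,
$$d(F,u)\le r_u+m(z)+9m(z)\le401\,r_u .$$
Since $r_u\le d_u^*+\xi_uf_{c_u}$, Lemma 2 applies with $\alpha=\gamma=401$ and $\delta=0$. □

### 5.4 Concluding the Proof of Theorem 4

By Lemmas 8 and 9, the expected cost is at most $425\,\mathrm{Fac}^*+415\,\mathrm{Asg}^*$. The remaining claims follow from Proposition 4 and Fig. 2. □

## 6 Conclusions

Whether replacement radii must be stored depends on where facilities may open. If they open only at the arriving demand, and costs are uniform, then $\Theta(\log\log n)$ bits per facility are necessary and sufficient for a constant ratio. For $1\le b=o(\log\log n)$, we have determined the optimal ratio together with its leading constant. If facilities may open at any site of a known finite set, no labels are needed.

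Several questions remain. The bounds of Corollary 1 differ by $O(1+(\log\log\log n)/b)$. SFL pools its labels, and we do not know the best ratio when each facility must act on its own label alone. The lower bound of Theorem 3, unlike that of Theorem 2, does not allow a clock. Finally, the deterministic algorithm of Anagnostopoulos *et al.* [1] for Euclidean space also keeps numerical information besides its facilities. It would be interesting to know how many bits per facility deterministic algorithms need in that setting.

## References

1. A. Anagnostopoulos, R. Bent, E. Upfal, and P. Van Hentenryck. A Simple and Deterministic Competitive Algorithm for Online Facility Location. *Information and Computation*, 194:175–202, 2004.
2. A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational Complexity and the Direct Sum Problem for Simultaneous Message Complexity. *FOCS '01*, 2001.
3. E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer. Tight Bounds on the Cost of Adaptivity for the Meyerson Sketch. arXiv:2609.06669, 2026.
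4. T. Cover. Enumerative Source Encoding. *IEEE Transactions on Information Theory*, 19(1):73–77, 1973.
5. G. Divéki and C. Imreh. Online Facility Location with Facility Movements. *Central European Journal of Operations Research*, 19:191–200, 2011.
6. D. Fotakis. On the Competitive Ratio for Online Facility Location. *Algorithmica*, 50(1):1–57, 2008.
7. D. Fotakis. Memoryless Facility Location in One Pass. *ACM Transactions on Algorithms*, 7(4), 2011. Preliminary version in *STACS '06*, LNCS 3884.
8. T. Gonzalez. Clustering to Minimize the Maximum Intercluster Distance. *Theoretical Computer Science*, 38:293–306, 1985.
9. Y. Huang and S. H.-C. Jiang. The Power of Arrival Times in Random-Order Online Facility Location. arXiv:2607.10564, 2026.
10. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006. (For the entropy inequalities of Section 3.4.)
11. A. Meyerson. Online Facility Location. *FOCS '01*, pp. 426–431, 2001.
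12. P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On Data Structures and Asymmetric Communication Complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.
13. R. Morris. Counting Large Numbers of Events in Small Registers. *Communications of the ACM*, 21(10):840–842, 1978.
14. J. Nelson and H. Yu. Optimal Bounds for Approximate Counting. *PODS '22*, 2022.
15. P. Raghavan and M. Snir. Memory versus Randomization in On-line Algorithms. *IBM Journal of Research and Development*, 38(6):683–707, 1994.
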